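# STRUCTURALLY RANDOM MATRICES HAVE THE GAUSSIAN PHASE TRANSITION FOR RECOVERING A DELOCALIZED LOW-RANK MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nuclear norm minimization recovers an $m\times n$ matrix of small rank $r$ from Gaussian measurements when their number exceeds about $2r(m+n+\sqrt{mn})$, and fails below that number. A structurally random matrix, made of random signs, one fast transform and random subsampling, is much cheaper to apply and performs as well in experiments. Its guarantees, however, contain logarithmic factors and unspecified constants. We prove that it has the Gaussian threshold, including the constant, for both success and failure. The result covers the Walsh–Hadamard, cosine and Hartley transforms. It holds asymptotically for every fixed matrix whose row and column leverage scores are at most $(\log mn)^{-c_0}$, where $c_0$ is an absolute constant. Some restriction on the matrix is necessary. The proof finds, inside the random measurements, a determinantal subsample on which the least-squares dual certificate is exactly unbiased.

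***Index Terms***— Rank minimization, nuclear norm heuristic, structurally random matrices, phase transition, universality, volume sampling

## 1. INTRODUCTION

Let $X\in\mathbb R^{m\times n}$, $m\le n$, have rank $r$, and suppose that we observe $M$ linear measurements $\mathcal A(X)$. The nuclear norm heuristic [2] estimates $X$ by solving

$$\min\|X'\|_*\qquad\text{s.t.}\qquad \mathcal A(X')=\mathcal A(X).\tag{1}$$

For Gaussian $\mathcal A$ and $r=o(m)$, this program passes from failure to success at [3, 4]

$$M_G=2r\,(m+n+\sqrt{mn}).\tag{2}$$

A Gaussian operator has $Md$ entries, where $d=mn$. Do, Chen, Nguyen, Gan and Tran [1] proposed replacing it with a structurally random matrix (SRM),

$$\mathcal A(X)=\sqrt{d/M}\;DFR\,\mathrm{vec}(X),\tag{3}$$

in which

- $R$ is diagonal with independent uniform signs;
- $F$ is a fixed orthogonal transform with a fast algorithm;
- $D$ keeps each coordinate independently with probability $M/d$.

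They gave a guarantee with $\mathcal O(r(m+n)\log^3 mn)$ measurements, while their experiments showed no loss against Gaussian measurements.

For a fixed square matrix, Gross's analysis [6] lowers the count to order $rn\log n$. Sharp universality results concern other models: independent entries [7], independent rows under moment conditions [8], and structured designs with separable penalties and $M$ proportional to the dimension [9, 10]. Bounds without logarithms, but with non-sharp constants, are known for fast maps that use further randomization [11, 12]. None of these results locates the threshold of (3), whose rows all share one sign pattern.

In this paper we prove that the threshold of (3) is (2), for flat transforms and for every fixed matrix with polylogarithmically small leverage scores. The hypothesis permits ranks from $1$ up to $m/\mathrm{polylog}\,n$, and coherence within a polylogarithmic factor of its maximum. Within this range, coherence does not affect the leading term of the threshold.

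We use the least-squares certificate, as Candès and Recht [5] did for Gaussian measurements. Their argument rests on an independence property that an SRM lacks. We replace it with the unbiasedness of least squares under volume sampling, due to Dereziński and coauthors [13, 14]. A barrier process in the spirit of [15] shows that the available measurements contain a volume sample of almost the same size. An interpolation then gives the operator norm of the certificate with the sharp constant.

## 2. ALGORITHM DESCRIPTION

The algorithm of this section builds the certificate. It is used only in the proof, and changes neither (1) nor (3).

Write $X=U\Sigma V^T$ for the compact singular value decomposition, and put

$$E=UV^T,\qquad T=\{UB^T+B'V^T\},\qquad N=\dim T=r(m+n-r).$$

We use $|\cdot|$ for Euclidean norms, including on $T$, and $\|\cdot\|$ for operator norms.

Let $\phi_\omega$ be row $\omega$ of $\sqrt dF$. Define $m\times n$ matrices by

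$$\mathrm{vec}(a_\omega)=R\phi_\omega,\qquad x_\omega=P_Ta_\omega,\qquad b_\omega=a_\omega-x_\omega=(I-UU^T)a_\omega(I-VV^T).$$

The symbol $\mathrm{av}$ denotes the average over $\omega\in[d]$, and $\|\zeta\|_p=(\mathrm{av}|\zeta|^p)^{1/p}$. Since the $a_\omega/\sqrt d$ form an orthonormal basis,

$$\mathrm{av}[x\otimes x]=I_T,\quad \mathrm{av}[\langle x,z\rangle b]=0\ \ (z\in T),\quad \mathrm{av}[aa^T]=nI,\quad \mathrm{av}[a^Ta]=mI.\tag{4}$$

Let $\Omega$ be the set of coordinates kept by $D$. The matrix $X$ solves (1) if and only if some $Y\in\mathrm{span}\{a_\omega:\omega\in\Omega\}$ satisfies

$$P_TY=E,\qquad \|Y-E\|\le1.\tag{5}$$

It is the unique solution if the inequality is strict and $\{x_\omega:\omega\in\Omega\}$ spans $T$ [5].

Fix a time horizon $\tau>0$. Independently of $R$, draw a Poisson process of *candidates* $(t,\omega,y)\in[0,\tau]\times[d]\times[0,\infty)$, with unit intensity in $(t,y)$ and uniform labels $\omega$. Put $M'=-d\log(1-M/d)$. The set of labels of candidates with $y\le M'/\tau$ has the law of $\Omega$, and we identify the two.

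**Step 1** Start with an empty sample $\Xi$. At time $t$, let $S_t$ be the sum of $x_\omega\otimes x_\omega$ over the points accepted so far, and set

$$G_t=(S_t+(\tau-t)I)^{-1},\qquad q_t(\omega)=\langle x_\omega,G_tx_\omega\rangle .$$

**Step 2** Accept a candidate, and add $(t,\omega)$ to $\Xi$, if $y\le1+q_{t-}(\omega)$.

**Step 3** At time $\tau$, put $G=G_\tau$, $q=q_\tau$, $Z=GE$ and $f(\omega)=\langle x_\omega,Z\rangle$. Output $Y=\sum_{i\in\Xi}f(\omega_i)a_{\omega_i}$.

By construction, $P_TY=E$ and $\sum_{i\in\Xi}f(\omega_i)^2=\langle E,GE\rangle$. The following facts hold for every fixed $R$. Part (i) identifies $\Xi$ as the volume sample of [13, 14].

**Proposition 2.1.**

*(i) The law of $\Xi$ has density $\det S_\tau/\tau^N$ with respect to the rate-one Poisson process with uniform labels. Equivalently, $\Xi$ is the union of that process and an independent set of $N$ points. These have i.i.d. uniform times, and independently of the times, labels whose law does not depend on $\tau$.*

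*(ii) $G_t$ is a martingale on $[0,\tau)$, and $\mathbb EG\preceq I/\tau$.*

*(iii) If $\psi(\omega,\Xi)$ vanishes whenever $S_\tau(\Xi)$ is singular, then, subject to integrability,*

$$\mathbb E\sum_{i\in\Xi}\psi(\omega_i,\Xi\setminus i)=\tau\,\mathbb E\,\mathrm{av}[(1+q)\,\psi(\cdot,\Xi)].\tag{6}$$

*Proof.* Let $h_t=\det(S_t+(\tau-t)I)/\tau^N$. A new point multiplies $h_t$ by $1+q_{t-}(\omega)$. Between points, its logarithmic derivative is $-\mathrm{tr}\,G_t=-\mathrm{av}\,q_t$. Thus $h_t$ is a martingale under the Poisson law. Changing measure by $h_\tau$ multiplies the intensity by $1+q_{t-}$, which is Step 2. The second description follows from the Cauchy–Binet formula and the multivariate Mecke formula [16].

Between points, $\dot G_t=G_t^2$. A jump $-(G_tx\otimes G_tx)/(1+q_t)$ occurs with intensity $1+q_t$, so by (4) the jumps have mean rate $-G_t^2$. This and Fatou's lemma give (ii). Part (iii) is the Mecke formula combined with the density in (i). □

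## 3. THEORETICAL ANALYSIS

Call $F$ *$K$-flat* if

$$\max_{\omega,\alpha}|\phi_\omega(\alpha)|\le K,\qquad \big\|\big(\phi_\omega(\alpha)^2-1\big)_{\omega,\alpha}\big\|\le K\sqrt d.\tag{7}$$

Section 4 verifies this for the usual real transforms. Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Fix $K$ and $\varepsilon\in(0,1)$. Let $\mathcal A$ be the operator (3) with a $K$-flat transform. Let $X$ be a deterministic $m\times n$ matrix of rank $r\ge1$, with $m\le n$ and*

$$\max_i|U^Te_i|^2,\ \ \max_j|V^Te_j|^2\ \le\ (\log mn)^{-c_0}.\tag{8}$$

*With probability tending to one as $n\to\infty$, uniformly in $m$, $r$, $X$ and $F$:*

*(a) if $M\ge(1+\varepsilon)M_G$, then $X$ is the unique solution of (1);*

*(b) if $M\le(1-\varepsilon)M_G$, then $X$ is not a solution of (1).*

For square matrices the threshold is therefore $6rn$, as it is for Gaussian measurements. Section 3.1 collects the properties of the signs, and Section 3.2 controls the algorithm. Sections 3.3 and 3.4 bound certificates from above and below.

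Throughout, put

$$L=\log d,\qquad \theta=L^{-c_0},\qquad \eta=L\sqrt\theta,\qquad \ell=(\sqrt m+\sqrt n)^2 .$$

By (8), $r\le\theta m$, and the diagonal entries of $P_T$ are at most $2\theta$. Also,

$$rn\le N\le r\ell\le4N,\qquad N\le2\theta d,\qquad M_G=r\ell+N+r^2 .$$

Constants $C,c$ may depend on $K$ and $\varepsilon$. We write $P\lesssim Q$ when $P\le CL^jQ$ for an absolute exponent $j$ that does not depend on $c_0$. Only finitely many such estimates occur. We take $c_0$ so large that every quantity shown to be $\lesssim\eta^{1/4}$ is $o(1)$.

For a family of matrices $H=(H_i)$, let $\nu(H)^2=\max\{\|\sum H_iH_i^T\|,\|\sum H_i^TH_i\|\}$. We use the following known facts, in dimensions polynomial in $d$.

- For independent signs or standard Gaussians $g_i$, the matrix Khintchine inequality [17] gives
$$\mathbb E\Big\|\sum g_iH_i\Big\|^2\le CL\,\nu(H)^2.\tag{9}$$
- For Gaussians, with $v^2=\|\sum\mathrm{vec}(H_i)\mathrm{vec}(H_i)^T\|$, it is proved in [18] that
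$$\mathbb E\Big\|\sum g_iH_i\Big\|\le\Big\|\sum H_iH_i^T\Big\|^{1/2}+\Big\|\sum H_i^TH_i\Big\|^{1/2}+CL^{3/4}\sqrt{v\,\nu(H)}.\tag{10}$$
- A convex 1-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$ (Talagrand; see [19]).
- If $M_1\ge CK^2sL^4$, then $M_1$ i.i.d. uniform rows $\phi_\omega/\sqrt{M_1}$ have restricted isometry constant $\delta_s\le1/8$, with probability at least $1-d^{-L^3}$ [20, Ch. 12]. We call this the *RIP bound*.

### 3.1. Properties of the signs

**Proposition 3.1.** *With probability $1-o(1)$, $R$ has all of the following properties.*

*(a) For all $\omega$, $\|a_\omega\|\le C\sqrt n$, $|x_\omega|^2\le CN$ and $|\langle x_\omega,E\rangle|\le L\sqrt r$. Moreover, $|x_\omega|^2\le(1+2/L)N$ outside an exceptional set of labels of density at most $C\eta^2/N$.*

*(b) For every symmetric operator $Q$ on $T$,*
$$\mathrm{av}(\langle x,Qx\rangle-\mathrm{tr}\,Q)^2\le\eta^2N\|Q\|_F^2 .$$
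*In particular, $\mathrm{av}\langle x,z\rangle^4\le2\eta^2N|z|^4$ for $z\in T$.*

*(c) If $\mathrm{av}\,\zeta=0$, $\|\zeta\|_\infty\le1$ and $|u|,|v|\le1$, then*
$$\|\mathrm{av}[\zeta\,x\otimes a^Tu]\|_F,\ \|\mathrm{av}[\zeta\,x\otimes av]\|_F\le\eta\sqrt n,\qquad \|\mathrm{av}[\zeta\,aa^T]\|,\ \|\mathrm{av}[\zeta\,a^Ta]\|\le\eta n .$$

*(d) For $z\in T$ with $|z|\le1$, $\ \mathrm{av}(|\langle x,z\rangle|-L^6)_+^2\le L^{-6}$.*

*(e) With conditional probability at least $1-d^{-30}$, a sample of $\lceil NL^5\rceil$ i.i.d. uniform labels satisfies $\sum_i(u^Ta_{\omega_i}v)^2\le L^6N$ for all unit $u,v$.*

*Proof.* **(a)** Each $a_\omega$ has independent, centered, bounded entries. The standard operator norm bound [19] and Hoeffding's inequality give the first sentence, because $|x_\omega|^2\le2r\|a_\omega\|^2$.

By the Hanson–Wright inequality, every $|x_\omega|^2$ is within $N/L$ of $\sum_\alpha(P_T)_{\alpha\alpha}\phi_\omega(\alpha)^2$. By (7), the mean square over $\omega$ of the deviation of this sum from $N$ is at most $K^2\sum_\alpha(P_T)_{\alpha\alpha}^2\le2K^2\theta N$. Chebyshev's inequality bounds the exceptional set.

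**(b), (c)** For centered $\zeta$, put $C_\zeta=F^T\mathrm{diag}(\zeta)F$. Let $J,J'$ be contractions with $d$ rows, and suppose that the rows $j_\alpha$ of $J$ satisfy $|j_\alpha|^2\le2\theta$. We must bound

$$\|J^TRC_\zeta RJ'\|_F=\|\mathrm{av}[\zeta\,J^T\mathrm{vec}(a)\otimes J'^T\mathrm{vec}(a)]\|_F.\tag{11}$$

By (7), the diagonal of $C_\zeta$ has Euclidean norm at most $K\|\zeta\|_2$. In any expected supremum of (11) with $\|\zeta\|_2\le1$, decoupling [19] therefore lets us replace the second $R$ by an independent copy $R'$. The cost is a factor $4$ and an additive constant.

Fix $R'$. Let $\mathbf Y$ have rows $y_\omega=J'^TR'\phi_\omega$, and let $D_\alpha=\mathrm{diag}(\phi_\omega(\alpha))_\omega$. The supremum of the decoupled norm over $\|\zeta\|_2\le1$ is at most $\|\sum_\alpha R_{\alpha\alpha}H_\alpha\|$, where $H_\alpha=d^{-1/2}j_\alpha^T\otimes D_\alpha\mathbf Y$. Orthogonality of $F$ gives

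$$\sum H_\alpha H_\alpha^T\preceq\frac{2\theta}d\sum D_\alpha\mathbf Y\mathbf Y^TD_\alpha=2\theta\,\mathrm{diag}(|y_\omega|^2),\qquad \sum H_\alpha^TH_\alpha\preceq K^2I .$$

By (9), the expected supremum is at most

$$C\sqrt L\,\big(\sqrt\theta\max_\omega|y_\omega|+1\big).\tag{12}$$

Let $J_T$ have an orthonormal basis of $T$ as its columns. Taking $J=J'=J_T$ and averaging over $R'$ gives $C\sqrt{L\theta N}=o(\eta\sqrt N)$. Markov's inequality and duality prove (b).

For (c), restrict to $\|\zeta\|_\infty\le1$. Then $B=C_\zeta R'J'$ is a contraction, and Schur's inequality gives

$$\|J^T\mathrm{diag}(w)B\|_F^2=w^T(JJ^T\circ BB^T)w\le2\theta|w|^2 .$$

The supremum over $\zeta$ is thus convex and $\sqrt{2\theta}$-Lipschitz in the signs of $R$. By Talagrand's inequality, maximizing over $e^{Cn}$ pairs $(J,J')$ adds only $C\sqrt{\theta n}$ to (12).

Define $J_u$ by $J_uw=\mathrm{vec}(uw^T)$. Take $J'=J_u$ with $|u|\le1$. Take $J$ to be either $J_T$ or $J_{u_1}$, where $|u_1|\le1$ and the entries of $u_1$ are at most $\sqrt\theta$ in magnitude. Both $u$ and $u_1$ range over symmetric convex bodies, which have $\frac12$-nets of size $5^m$ in their own norms. By bilinearity, the expected supremum of (11) over all these choices is at most $C\sqrt{L\theta n}=o(\eta\sqrt n)$. This proves the first bound in (c). Taking a trace also gives $u_1^T\mathrm{av}[\zeta aa^T]u=o(\eta n)$, uniformly.

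Split any unit vector as $u_0+u_1$, where $u_0$ holds its at most $1/\theta$ entries exceeding $\sqrt\theta$ in magnitude. The off-diagonal entries of all $a_\omega a_\omega^T$ are at most $C\sqrt{nL}$ by Hoeffding's inequality. The diagonal entries of $\mathrm{av}[\zeta aa^T]$ are at most $K\sqrt n$ by (7). Hence $|u_0^T\mathrm{av}[\zeta aa^T]u_0|\le C\sqrt{nL}/\theta=o(\eta n)$, which proves the third bound. The other two follow by transposing the argument.

**(d)** By duality,

$$\|(|\langle x,z\rangle|-L^6)_+\|_2=\sup_{\|y\|_2\le1}\big(\mathrm{av}[y\langle x,z\rangle]-L^6\|y\|_1\big).$$

Only functions with $\|y\|_1\le L^{-6}$ matter. For these, $w=\mathrm{av}[y\phi]$ lies in the unit ball and in $L^{-6}\mathrm{conv}\{\pm\phi_\omega\}$. It suffices to bound $\sup_w|P_TRw|$.

The chaos bound of [21, Thm. 3.5] bounds the expectation of this supremum by

$$C\sup_w\|P_T\mathrm{diag}(w)\|_F+C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt,$$

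where $\mathcal N(t)$ counts the $\ell_\infty$-balls of radius $t$ needed to cover the vectors $w$. The first term is at most $C\sqrt\theta$. Maurey's method and the volume bound give

$$\log\mathcal N(tL^{-6})\le\min\{CL^2/t^2,\ d\log(1+C/t)\},$$

and the left side vanishes for $t\ge K$. So the integral is at most $CL^{-4}$, and Markov's inequality proves (d).

**(e)** Apply the RIP bound with $s=Cn$. By [22], restricted isometry of this order, followed by random column signs, preserves within a factor $2$ the norms of $25^n$ fixed vectors, except with probability $e^{-n}$. Apply this to $uv^T$, with $u,v$ in $\frac12$-nets of the spheres, and extend by bilinearity. Markov's inequality gives the conditional statement. □

### 3.2. The determinantal sample

In Sections 3.2 and 3.3, fix an $R$ as in Proposition 3.1 and a horizon $\tau\in[N,8N]$. Put $\bar q=N/\tau$. Let $\mathcal G$ be the set of configurations $\Xi$ such that

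$$\|G_t\|<L^3/N,\qquad q_t(\omega)\le(1+1/L)|x_\omega|^2/\tau\qquad\text{for all }t\le\tau\text{ and all }\omega,$$

$$|\Xi|\le CN,\qquad \sum_{i\in\Xi}(u^Ta_{\omega_i}v)^2\le L^6N\qquad\text{for all unit }u,v .$$

**Proposition 3.2.** *We have $\mathbb P(\mathcal G^c)\le d^{-20}$, and $\tau\langle E,GE\rangle/r\to1$ in probability. Moreover,*

$$\mathbb E\,1_{\mathcal G}\|q-\bar q\|_2^2\lesssim\eta^2,\qquad \mathbb E\,1_{\mathcal G}\|f\|_6^6\lesssim r^3/N^6,\tag{13}$$

$$\mathbb E\,1_{\mathcal G^c}\,\mathrm{tr}\,G\le d^{-18},\qquad \mathbb E\,\#\{i\in\Xi:\Xi\setminus i\notin\mathcal G\}\le d^{-18}.\tag{14}$$

*Proof.* Let $t_*$ be the first time at which $\|G_t\|=L^3/N$, or $\tau$ if there is none. For a unit $z\in T$, the martingale $\langle z,G_{t\wedge t_*}z\rangle$ starts at $1/\tau$ and jumps only downward. By (b), its predictable quadratic variation is at most

$$V_0=2\tau\eta^2N(L^3/N)^4\lesssim\eta^2/N^2.\tag{15}$$

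Since $e^{-y}-1+y\le y^2/2$ for $y\ge0$, the exponential supermartingale inequality bounds the probability of ever rising by $y$ by $e^{-y^2/2V_0}$. Take $y=1/(L\tau)$ and $z=x_\omega/|x_\omega|$. The required bound on $q_t$ then holds up to time $t_*$, except with probability $de^{-L^2}$. The same argument works with horizon $\tau/2$.

*The process is not stopped early.* Put $\xi=\tau/L^2$. By Proposition 2.1(i), $S_{\tau-\xi}$ has the law of $S'+S''$. Here $S'$ is the process with horizon $\tau/2$, at time $(\tau-\xi)/2$, and $S''$ comes from an independent Poisson sample of mean size $(\tau-\xi)/2$.

The shorter process cannot have stopped by that time, since its inverse has norm at most $2/\xi$. Hence $G'=(S'+\xi I/2)^{-1}$ satisfies $\langle x_\omega,G'x_\omega\rangle\le C$ for all $\omega$, except with probability $de^{-L^2}$.

Condition on such an $S'$ and put $w=\xi/(\tau-\xi)$. The centered Poisson sum $G'^{1/2}(wS''-\xi I/2)G'^{1/2}$ has summands and variance of norm at most $C/L^2$. By the matrix Bernstein inequality [17], its norm is at most $1/2$, except with probability $2de^{-cL^2}$. In that case $S'+S''\succeq S'+wS''\succeq\xi I/4$. Once $S_{\tau-\xi}\succeq\xi I/4$, we have $\|G_t\|\le4/\xi<L^3/N$ for every $t\le\tau$.

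On these events, all accepted candidates have $y\le C$. So $\Xi$ lies in a Poisson sample of mean size at most $CN$, and (e) completes the bound on $\mathbb P(\mathcal G^c)$.

*Second moments and bad configurations.* The variance bound (15) gives the claim about $\langle E,GE\rangle$. It also gives $\mathbb E(\mathrm{tr}\,G_{t_*}-\bar q)^2\le N^2V_0$. Together with (b), this proves the first part of (13).

Optional stopping gives $\mathbb E\,1_{\mathcal G}\mathrm{tr}\,G\ge\bar q-L^3d^{-20}$, whereas $\mathbb E\,\mathrm{tr}\,G\le\bar q$. This proves the first part of (14). By (6), the expected number of $i$ with $\Xi\setminus i\in\mathcal G$ is $\tau\,\mathbb E\,1_{\mathcal G}(1+\mathrm{tr}\,G)$. Subtracting this from $\mathbb E|\Xi|=\tau+N$ proves the second part.

*The sixth moment.* Put $f_t(\omega)=\langle x_\omega,G_tE\rangle$, $\Psi_t=\mathrm{av}\,f_t^6$ and $\Gamma(\omega,\omega')=\langle x_\omega,G_tx_{\omega'}\rangle$. Each $f_t(\omega)$ is a martingale. A point with label $\omega'$ changes it by $-\Gamma(\omega,\omega')f_t(\omega')/(1+q_t(\omega'))$. Before time $t_*$, the drift of $\Psi_t$ is therefore at most

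$$C\,\mathrm{av}_\omega\mathrm{av}_{\omega'}\big[f_t(\omega)^4\,\Gamma^2f_t(\omega')^2+\Gamma^6f_t(\omega')^6\big].$$

Let $\kappa=CL^3/\sqrt N$, so that $|G_tx_\omega|\le\kappa$. Then

$$\Gamma^2\le2L^{12}\kappa^2+2\Gamma_1,\qquad \Gamma_1=(|\Gamma|-L^6\kappa)_+^2 .$$

The symmetric kernel $\Gamma_1$ has row averages at most $C/N$, by (d). So does $\Gamma^6$, by (b) and $|\Gamma|\le CL^3$. Using Young's inequality and $\mathrm{av}\,f_t^2\le L^6r/N^2$, we bound the drift by

$$\frac CN\Big(\Psi_t+\Psi_t^{2/3}\,\frac{L^{24}r}{N^2}\Big)\le\frac {C'}N\Big(\Psi_t+\frac{L^{72}r^3}{N^6}\Big).$$

By (a), $\Psi_0\le L^6r^3/N^6$. Gronwall's inequality finishes the proof. □

### 3.3. The norm of the certificate

**Lemma 3.1.** *The output of the algorithm satisfies $\mathbb E\|Y-E\|\le\sqrt{r\ell/\tau}+o(1)$.*

*Proof.* Put $\tau_1=\tau/(1+\bar q)$ and $\zeta=f^2/(1+q)$. By (13) and the Cauchy–Schwarz inequality,

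$$\mathbb E\,1_{\mathcal G}\,\mathrm{av}|\tau\zeta-\tau_1f^2|\lesssim\eta/n.\tag{16}$$

Let $g_\omega$ be new independent standard Gaussians. For $z\in T$, define

$$\mathcal W_\Xi z=\sum_{i\in\Xi}\langle x_{\omega_i},z\rangle b_{\omega_i},\qquad \mathcal W_gz=\sqrt{\frac{\tau_1}d}\sum_{\omega\in[d]}g_\omega\langle x_\omega,z\rangle b_\omega .$$

For $0\le s\le\pi/2$, set $\mathcal W_s=\cos s\,\mathcal W_\Xi+\sin s\,\mathcal W_g$ and $W_s=\mathcal W_sZ$. Then $W_0=Y-E$.

We smooth the operator norm by

$$\Phi(W)=L^{-2}\log\mathrm{tr}\exp\left(L^2\begin{pmatrix}0&W\\W^T&0\end{pmatrix}\right),$$

which is convex and differs from $\|W\|$ by at most $1/L$. Duhamel's formula and Hölder's inequality give, at every point,

$$|\Phi'[H]|\le\|H\|,\qquad \sum_j\Phi''[H_j,H_j]\le L^2\nu(H)^2,\qquad |\Phi'''[H_1,H_2,H_3]|\le6L^4\prod_j\|H_j\|.\tag{17}$$

We show that

$$\frac{d}{ds}\mathbb E\Phi(W_s)=\cos s\;\mathbb E\,\Phi'(W_s)[\mathcal W_gZ]-\sin s\;\mathbb E\,\Phi'(W_s)[\mathcal W_\Xi Z]\tag{18}$$

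is $o(1)$, uniformly in $s$. Below, $\Phi''$ is evaluated at $W_s$.

*The Gaussian term.* Since $|Z|\le\sqrt r\,\mathrm{tr}\,G$, the event $\mathcal G^c$ contributes $o(1)$ by (14). Gaussian integration by parts then gives

$$\mathbb E\,\Phi'(W_s)[\mathcal W_gZ]=\sin s\;\mathbb E\,1_{\mathcal G}\,\mathrm{av}\big[\tau_1f^2\,\Phi''[b,b]\big]+o(1).\tag{19}$$

*The sample term.* This is the expectation of $\sum_if(\omega_i)\Phi'(W_s)[b_{\omega_i}]$. The indices with $\Xi\setminus i\notin\mathcal G$ contribute $o(1)$, by (14), Cauchy–Schwarz and $\mathbb E\sum_if(\omega_i)^2\le r/\tau$.

By the Sherman–Morrison formula, a new point with label $\omega$ receives the coefficient $f/(1+q)$. It changes $W_s$ by

$$\Delta=\frac f{1+q}\,(\cos s\;b-\mathcal W_sGx).$$

The factor $1+q$ in (6) cancels the denominator of the coefficient. The sample term is therefore

$$\tau\,\mathbb E\,1_{\mathcal G}\,\mathrm{av}\big[f\,\Phi'(W_s+\Delta)[b]\big]+o(1).$$

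Expand in $\Delta$. The constant term vanishes exactly, because $\mathrm{av}[fb]=0$ by (4). This cancellation is the reason for using a determinantal sample. The linear term is

$$\cos s\;\mathrm{av}\big[\tau\zeta\,\Phi''[b,b]\big]-\tau\,\mathrm{av}\big[\zeta\,\Phi''[b,\mathcal W_sGx]\big].\tag{20}$$

In (18), the first part of (20) cancels (19) up to an error $\lesssim\eta$, by (16) and (17). It remains to bound the second part and the Taylor remainder.

*The second part of (20).* Take an orthonormal basis $(z_j)$ of $T$, and put

$$B_j=\mathrm{av}[\zeta\langle x,z_j\rangle b],\qquad H_j=\mathcal W_sGz_j .$$

The term equals $\tau\sum_j\Phi''[B_j,H_j]$. By Cauchy–Schwarz and (17), its magnitude is at most $\tau L^2\nu(B)\nu(H)$.

The family $B$ is linear in $\zeta$ and vanishes for constant $\zeta$. So (c) gives $\nu(B)\le2\eta\sqrt n\|\zeta\|_\infty$ for every function $\zeta$. The functions $\langle x,z_j\rangle$ are orthonormal, so Bessel's inequality also gives $\nu(B)\le C\sqrt n\|\zeta\|_2$. Splitting $\zeta$ at the level $\eta^{-2/3}\|\zeta\|_3$ yields

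$$\nu(B)\le C\eta^{1/3}\sqrt n\,\|f\|_6^2 .$$

For the sample part of $H$, the identity $GS_\tau G=G$ gives $\nu^2\le\|G\|\sum_i\|b_{\omega_i}\|^2\lesssim n$ on $\mathcal G$. For the Gaussian part, apply (9) to the row and column concatenations of its matrices. This gives $\mathbb E_g\nu^2\le CL\tau_1\,\mathrm{av}[|Gx|^2\|b\|^2]\lesssim n$. By (13), the expected contribution is

$$\lesssim Nn\,\eta^{1/3}\,r/N^2\le\eta^{1/3}.$$

*The remainder.* On $\mathcal G$, Cauchy–Schwarz gives

$$\|\mathcal W_\Xi Gx\|^2\le\langle x,GS_\tau Gx\rangle\,\sup_{|u|=|v|=1}\sum_i(u^Tb_{\omega_i}v)^2\lesssim N .$$

By (9), $\mathbb E_g\|\mathcal W_gGx\|^2\lesssim n$. Hence (17) and (13) bound the remainder by

$$\lesssim\tau\sqrt n\,N\;\mathbb E\,1_{\mathcal G}\|f\|_3^3\lesssim\sqrt{r/n}\le\eta .$$

Thus (18) is $o(1)$, and $\mathbb E\|Y-E\|\le\mathbb E\,1_{\mathcal G}\|\mathcal W_gZ\|+o(1)$.

*The endpoint.* Replacing every $b_\omega$ by $a_\omega$ in $\mathcal W_gZ$ can only increase its norm. Split $f$ according to whether $|f|\le\eta^{-1/4}\|f\|_6$.

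The large part has mean square at most $\eta\|f\|_6^2$, and we apply (9) to it. To the small part we apply (10). By (4) and (c), its row and column variances are at most

$$\tau_1\big(n|Z|^2+\eta^{1/2}n\|f\|_6^2\big)\qquad\text{and}\qquad\tau_1\big(m|Z|^2+\eta^{1/2}n\|f\|_6^2\big).$$

Orthogonality of the $a_\omega$ gives $v^2\le\tau_1\eta^{-1/2}\|f\|_6^2$. Consequently,

$$\mathbb E_g\|\mathcal W_gZ\|\le\sqrt{\ell\tau_1}\,|Z|+CL\,\eta^{1/4}\sqrt{Nn}\,\|f\|_6 .$$

On $\mathcal G$, the last term has expectation $o(1)$ by (13). Finally, (6) and (16) give

$$\frac r\tau\ge\mathbb E\sum_if(\omega_i)^2\ge\tau\,\mathbb E\,1_{\mathcal G}\,\mathrm{av}\,\zeta\ge\tau_1\,\mathbb E\,1_{\mathcal G}|Z|^2-o(1/n).$$

Jensen's inequality completes the proof. □

### 3.4. A lower bound for all certificates

Probabilities now refer to both $R$ and $\Omega$.

**Lemma 3.2.** *Fix $\delta\in(0,1/4)$ and suppose that $M\le CN$. With probability $1-o(1)$, every $\lambda\in\mathbb R^\Omega$ satisfies*

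$$\Big\|\sum_{\omega\in\Omega}\lambda_\omega a_\omega-E\Big\|\ge(1-4\delta)\sqrt\ell\,|\lambda|-o(1),$$

*where the $o(1)$ term does not depend on $\lambda$.*

*Proof.* View $\Lambda=\sum\lambda_\omega\phi_\omega$ and the signs of $R$ as $m\times n$ arrays. Then $\sum\lambda_\omega a_\omega=R\circ\Lambda$ and $\|\Lambda\|_F=\sqrt d\,|\lambda|$.

If $m\le\delta^2n$, the claim follows from $\|\cdot\|\ge\|\cdot\|_F/\sqrt m$. It also holds if some row or column of $\Lambda$ has norm above $\sqrt\ell\,|\lambda|$, since those of $E$ have norm at most $\sqrt\theta$.

Assume, then, that $m>\delta^2n$. Let $\mathcal S$ be the set of unit $\lambda$ for which all rows and columns of $\Lambda$ have norm at most $\sqrt\ell$. This set does not depend on $R$.

Enlarge the Poisson sample defining $\Omega$ to $\lceil d/L^3\rceil$ labels, and apply the RIP bound with $s=\lceil d/L^8\rceil$. With probability $1-o(1)$, for every unit $\lambda$, any $s$ entries of $\Lambda$ have total energy $o(d)$. Fix such an $\Omega$, with $|\Omega|\le CN$.

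For $\lambda\in\mathcal S$, let $\Lambda_0$ keep the entries of $\Lambda$ of magnitude at most $L^4$, and put $Y_0=R\circ\Lambda_0$. At most $s$ entries are removed, so $\|\Lambda_0\|_F^2=(1-o(1))d$.

Fix an integer $p$. Every term in the walk expansion of $\mathbb E\,\mathrm{tr}(Y_0Y_0^T)^p$ is nonnegative. Keep the walks that traverse a tree, each edge twice. Consider a tree with $p$ edges, $j$ row vertices and $j'$ column vertices. By Sidorenko's inequality for trees [23], its homomorphisms, with edge weights given by the squared entries of $\Lambda_0$, have total weight at least

$$m^jn^{j'}\big(\|\Lambda_0\|_F^2/d\big)^p .$$

The noninjective ones contribute $\mathcal O(L^{8p}m^{j-1}n^{j'})$, which is negligible.

Summed over the tree shapes, the numbers $m^{j-1}n^{j'}$ give the $p$th moment of a Marchenko–Pastur law with upper edge $\ell$. So for some $p=p(\delta)$ and all large $n$,

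$$\mathbb E\,\mathrm{tr}(Y_0Y_0^T)^p\ge2m(1-\delta)^{2p}\ell^p .$$

On the other hand, (10), comparison of signs with Gaussians, and Talagrand's inequality give $\mathbb E\|Y_0\|^{2p}\le(C\ell)^p$.

Let $\|\cdot\|_{[k]}$ denote the average of the $k$ largest singular values. It is a norm, bounded by $\|\cdot\|_F/\sqrt k$, and

$$\mathrm{tr}(Y_0Y_0^T)^p\le k\|Y_0\|^{2p}+m\|Y_0\|_{[k]}^{2p}.$$

Choose $k=\lceil c_\delta m\rceil$ with $c_\delta$ small. Then $\mathbb E\|Y_0\|_{[k]}^{2p}\ge(1-\delta)^{2p}\ell^p$, and concentration gives $\mathbb E\|Y_0\|_{[k]}\ge(1-2\delta)\sqrt\ell$.

Condition on the signs of the removed entries. Adding a fixed matrix to the symmetrically distributed $Y_0$ cannot decrease its expected norm. Talagrand's inequality, with Lipschitz constant $L^4/\sqrt k$, now gives

$$\mathbb P\big(\|R\circ\Lambda\|_{[k]}<(1-3\delta)\sqrt\ell\big)\le Ce^{-c'_\delta d/L^8}.$$

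The norm is $\sqrt{d/k}$-Lipschitz in $\lambda$, so a net of $\mathcal S$ of size $e^{C_\delta N}$ approximates it within $\delta\sqrt\ell$. A union bound applies because $N\le2\theta d$. Since $\|E\|_{[k]}\le r/k=o(1)$, the lemma follows. □

### 3.5. Proof of Theorem 3.1

Being a solution of (1), and being its unique solution, are both preserved when measurements are added. We may therefore assume $\varepsilon\le1/4$ and $M=(1\pm\varepsilon)M_G$. Note that $M\le M'=(1+o(1))M$.

**(a)** Run the algorithm with $\tau=(1+\varepsilon)r\ell$. Then $M'/\tau\ge1+(1+\varepsilon)N/\tau$.

On $\mathcal G$, an accepted candidate with a nonexceptional label has

$$y\le1+(1+1/L)(1+2/L)N/\tau\le M'/\tau .$$

An accepted candidate with an exceptional label has $y\le C$, and the expected number of such candidates is at most $C\eta^2$. So with probability $1-o(1)$, every label of $\Xi$ belongs to $\Omega$. Then $Y$ lies in the span of the observed matrices, and their projections span $T$.

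Repeated labels have equal coefficients. Merging them gives a coefficient vector for $Y$ with $|\lambda|^2\ge\langle E,GE\rangle$. By Proposition 3.2 and Lemma 3.2, with $\delta$ arbitrarily small,

$$\|Y-E\|\ge(1+\varepsilon)^{-1/2}-o(1)\quad\text{in probability}.$$

Lemma 3.1 bounds the expectation of this nonnegative variable by the same limit, conditionally on the event of Proposition 3.1. Hence $\|Y-E\|\to(1+\varepsilon)^{-1/2}<1$ in probability, and $X$ is the unique solution.

**(b)** We adapt the usual resolvent proof of the Marchenko–Pastur law [24]. Fix an $R$ as in Proposition 3.1. Let $S=\sum x_{\omega_i}\otimes x_{\omega_i}$, summed over the Poisson sample of mean size $M'$ that defines $\Omega$. Put

$$\xi=\varepsilon N/3,\qquad Q=(S+\xi I)^{-1},\qquad e=E/\sqrt r,\qquad \gamma=\mathbb E\,\mathrm{tr}\,Q .$$

The Poisson Poincaré inequality [16] and Proposition 3.1(b) give

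$$\mathrm{Var}(\mathrm{tr}\,Q)\le M'/\xi^2,\qquad \mathrm{Var}\langle e,Qe\rangle\le2M'\eta^2N/\xi^4=o(N^{-2}).$$

They also give $\mathbb E\,\mathrm{av}(\langle x,Qx\rangle-\gamma)^2\le C\eta^2$. By the Mecke formula,

$$I-\xi\,\mathbb EQ=M'\,\mathbb E\,\mathrm{av}\frac{Qx\otimes x}{1+\langle x,Qx\rangle}.$$

Take the trace, and then the quadratic form at $e$, using $|\langle x,e\rangle|\le L$. This yields

$$N-\xi\gamma=\frac{M'\gamma}{1+\gamma}+o(N),\qquad 1=\Big(\xi+\frac{M'}{1+\gamma}\Big)\mathbb E\langle e,Qe\rangle+o(1).$$

Since $M'\ge3N/2$, the first equation gives $\gamma\le2+o(1)$. Therefore

$$\xi+\frac{M'}{1+\gamma}\le M'-N+3\xi+o(N)\le(1-\varepsilon+o(1))\,r\ell .$$

It follows that $\ell\langle E,QE\rangle\ge(1-\varepsilon)^{-1}-o(1)$ in probability.

Suppose that $Y=\sum_{\omega\in\Omega}\lambda_\omega a_\omega$ satisfies $P_TY=E$. Then

$$\langle E,QE\rangle^2=\Big(\sum_\omega\lambda_\omega\langle x_\omega,QE\rangle\Big)^2\le|\lambda|^2\langle QE,SQE\rangle\le|\lambda|^2\langle E,QE\rangle .$$

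So $\ell|\lambda|^2\ge(1-\varepsilon)^{-1}-o(1)$. Lemma 3.2, with $\delta$ small, gives $\|Y-E\|>1$ for all such $Y$. Thus (5) has no solution. □

## 4. EXAMPLES

*Example 1: fast transforms.* Every normalized Hadamard matrix is $1$-flat, since $\phi_\omega(\alpha)^2=1$. Index rows and columns from $0$. For the orthonormal DCT-II, $\phi_\omega(\alpha)^2-1$ equals $\cos(\pi\omega(2\alpha+1)/d)$ for $\omega\ge1$ and vanishes for $\omega=0$. For the Hartley transform, it equals $\sin(4\pi\omega\alpha/d)$. These are real or imaginary parts of Fourier matrices whose rows are rephased, deleted or repeated at most twice. Both transforms are therefore $\sqrt2$-flat.

*Example 2: hypothesis (8) cannot be dropped.* This is the coupon-collector obstruction of [25]. Let $F$ be the Sylvester–Hadamard matrix, and let $r,m,n$ be powers of two with $r\log n=o(m)$. Let $X$ be a generic matrix supported on the first $r$ rows, so that no signed sum of those $rn$ entries of $E$ vanishes.

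Restricted to these rows, the $\phi_\omega$ form $rn$ orthogonal patterns, each repeated $m/r$ times. If $M\le(1-\varepsilon)rn\log(rn)$, each pattern is missed independently with probability at least $(rn)^{-1+\varepsilon/2}$. So some pattern is missed with probability $1-o(1)$.

Multiplying that pattern by the signs gives $H\in T\cap\ker\mathcal A$ with $\langle E,H\rangle\ne0$. One of $\pm H$ is then a strict descent direction, and (1) fails.

## 5. CONCLUSIONS

For a flat transform and a fixed matrix satisfying (8), one round of random signs followed by subsampling has the recovery threshold $2r(m+n+\sqrt{mn})$ of a Gaussian operator. In this regime, the agreement observed in [1] is exact to leading order, and no logarithmic oversampling is needed.

The result is asymptotic, and $c_0$ has not been optimized. It does not address simultaneous recovery of all rank-$r$ matrices, or ranks proportional to $m$. We leave open whether (8)'s polylogarithmic bound can be weakened to leverage scores that merely tend to zero.
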